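# Skipping the Proximal Step Makes Gradient Descent-Ascent Converge: Monotone Games and Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxSkip-VIP is gradient descent-ascent (GDA) with a control variate, in which the proximal step, or the communication round, takes place only at random times. Skipping has so far been analyzed as a way to save work on problems that GDA already solves. We show that it also solves problems on which GDA fails. On a monotone variational inequality, the last iterate of the unmodified method converges almost surely unless the problem has a rigid structure that we call a hidden orbit. For affine problems on polytopes we characterize this obstruction exactly. In particular, with a constant step size the method converges linearly on almost every zero-sum matrix game. In federated learning, heterogeneity of the clients is enough to remove the obstruction. For federated bilinear games we find how the rate and the admissible communication probability depend on the heterogeneity, with matching lower bounds. The effect is invisible to the usual mean-square analysis, and our proofs use moments of order less than two.

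## 1 Introduction

Minimax problems and multi-player games are commonly written as a regularized variational inequality problem (VIP):

$$\text{find } x^*\in\mathbb R^d \text{ such that } \langle F(x^*),x-x^*\rangle+R(x)-R(x^*)\ge 0\quad\forall x\in\mathbb R^d. \tag{1}$$

The convex function $R$ may encode strategy constraints or agreement among federated clients. Its proximal operator is then a projection or a communication round, and it is often the expensive part of an iteration.

Zhang et al. (2024) carried the ProxSkip method of Mishchenko et al. (2022) over to (1). When $F$ is $\mu$-quasi-strongly monotone and $\ell$-star-cocoercive, their method, ProxSkip-VIP, needs $O(\sqrt{\ell/\mu}\,\ln\frac1\epsilon)$ proximal calls. Proximal GDA converges under the same assumptions, so the gain is one of cost.

Bilinear games satisfy neither assumption, and they are the standard examples on which GDA fails. The last experiment of Zhang et al. (2024) nevertheless runs ProxSkip-VIP on a matrix game and reports averaged iterates. This leads us to ask about the iterates themselves:

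*Can ProxSkip-VIP converge on a problem where GDA, with a proximal step in every iteration, does not?*

We show that it can, and that it typically does.

### 1.1 Main Contributions

- **Monotone problems.** With Robbins–Monro step sizes and a stochastic oracle, the last iterate converges almost surely whenever the problem has no hidden orbit (Theorem 2). A quantitative form of this condition gives a linear rate at a constant step size (Theorem 1).

- **An exact criterion.** For an affine monotone problem on a polytope with a unique solution, an eigenvector test separates global linear convergence from instability at every choice of parameters (Theorem 3). Almost every matrix game passes the test (Corollary 2).

- **Heterogeneity causes convergence.** Federated ProxSkip converges on monotone problems as soon as the clients differ in a weak sense. Two different multiples of the same operator suffice (Corollary 3).

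- **Sharp rates.** For federated affine problems with heterogeneity at least $\delta$, we prove an explicit rate for step size $\gamma$ and communication probability $p\lesssim(\gamma\delta)^{2/3}$ (Theorem 4). Neither the rate nor this threshold can be improved (Theorem 5). Communicating too often destroys convergence.

**Table 1.** Last-iterate behavior on federated bilinear games. Here $L$ is the Lipschitz constant, $\alpha$ is the least singular value of the average operator, and $\delta$ is defined in (4).

| Method | Rounds | Local steps per round |
|---|---|---|
| Distributed GDA | diverges | 1 |
| Distributed extragradient (Mokhtari et al., 2020) | $O\big(\frac{L^2}{\alpha^2}\ln\frac1\epsilon\big)$ | 1 |
| ProxSkip-VIP (Zhang et al., 2024) | no guarantee | – |
| **ProxSkip-VIP (this work)** | $\tilde O\big(\frac{L^4}{\alpha^2\delta^2}\ln\frac1\epsilon\big)$ | $\tilde O\big(\frac{L^2}{\delta^2}\big)$ |

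## 2 Technical Preliminaries

### 2.1 The Method and Its Free Flow

We allow the step size $\gamma_t$ and the probability $p_t\in(0,1]$ to follow a deterministic schedule, and we keep the ratio $\lambda=p_t/\gamma_t$ fixed.

> **Algorithm 1: ProxSkip-VIP** (Zhang et al., 2024). Given $x_0,h_0$, for $t=0,1,\dots$:
> 1. $\hat x_{t+1}=x_t-\gamma_t(g_t-h_t)$, where $g_t$ estimates $F(x_t)$.
> 2. Draw $\theta_t\sim\mathrm{Bernoulli}(p_t)$, independently of everything so far.
> 3. $x_{t+1}=\operatorname{prox}_{R/\lambda}(\hat x_{t+1}-h_t/\lambda)$ if $\theta_t=1$, and $x_{t+1}=\hat x_{t+1}$ otherwise.
> 4. $h_{t+1}=h_t+\lambda(x_{t+1}-\hat x_{t+1})$.

For $p_t\equiv1$ this is proximal GDA. Between proximal calls $h$ is frozen, and the iterates discretize the *free flow*

$$\lambda\dot\xi(s)=h-F(\xi(s)),\qquad \xi(0)=x. \tag{2}$$

### 2.2 Main Assumptions

**Assumption 1.** $R$ is proper, lower semicontinuous and convex, and its conjugate satisfies $R^*(-h_0)<\infty$. The operator $F$ is $L$-Lipschitz and $\lambda\ge L$. Problem (1) is solvable, and $\langle F(x)-F(x^*),x-x^*\rangle\ge0$ for every $x$ and every solution $x^*$.

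The last inequality holds for all monotone operators. The condition on $h_0$ is automatic if $R$ has bounded domain. From now on we fix one solution $x^*$ and write $\mathbb E_t$ for the expectation given the history before $g_t$ is drawn.

**Assumption 2 (Estimator).** $\mathbb E_t g_t=F(x_t)$ and $\mathbb E_t\|g_t-F(x_t)\|^2\le M^2\|x_t-x^*\|^2+\sigma^2$.

We use three quantities:

$$\begin{aligned}
V(x,h)&=\|x-x^*\|^2+\lambda^{-2}\|h-F(x^*)\|^2,\\
y(x,h)&=x-\operatorname{prox}_{R/\lambda}(x-h/\lambda),\\
m(x)&=\min_z\big\{\lambda^{-1}\langle F(z)-F(x^*),z-x^*\rangle+\|z-x\|^2\big\}.
\end{aligned}$$

The first is the standard ProxSkip potential, and we write $V_t=V(x_t,h_t)$. The second is the displacement caused by a proximal call. It vanishes exactly when $-h\in\partial R(x)$. The third is a smoothed monotonicity gap. It vanishes exactly when $\langle F(x)-F(x^*),x-x^*\rangle=0$, so $m\equiv0$ in bilinear games.

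**Definition.** A *hidden orbit* is a nonconstant solution of (2), for some $h$, such that $y(\xi(s),h)=0$ and $m(\xi(s))=0$ for all $s\ge0$.

Projected GDA can cycle whenever the constraints supply a suitable normal force, and that force may change along the cycle. On a hidden orbit the force must be the *same vector* $-h$ at all times, which is a much stronger requirement. Our key assumption excludes hidden orbits quantitatively.

**Assumption 3 (Observability).** There are $S\ge1$ and $\tau\in(0,1]$ such that the free flow from every $(x,h)$ satisfies

$$\int_0^S\Big(\sqrt\tau\,\|y(\xi(s),h)\|^2+m(\xi(s))\Big)\,ds\ \ge\ \tau\,V(x,h).$$

## 3 General Framework: Convergence without Strong Monotonicity

### 3.1 Convergence of ProxSkip-VIP

Let $B_0=\lambda^{-1}\big(R^*(-h_0)+R(x^*)+\langle h_0,x^*\rangle\big)\ge0$.

**Theorem 1 (Linear rate).** Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $S$, such that for every constant $p\le c\tau/(1+M^2/\lambda^2)$,

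$$\mathbb E\sqrt{V_t}\ \le\ Ce^{-c\tau pt}\sqrt{V_0+B_0}+C\,\frac{\sigma}{\lambda}\sqrt{\frac p\tau}. \tag{3}$$

If $\sigma=0$, then also $x_t\to x^*$ almost surely at a linear rate.

Taking $p$ to be a small multiple of $\tau\min\{(1+M^2/\lambda^2)^{-1},\lambda^2\epsilon/\sigma^2\}$ gives the following complexities.

**Corollary 1.** In the setting of Theorem 1, we reach $\mathbb E\sqrt{V_t}\le\sqrt\epsilon$ with iteration count and expected number of proximal calls, respectively,

$$O\Big(\frac1{\tau^2}\max\Big\{1+\frac{M^2}{\lambda^2},\frac{\sigma^2}{\lambda^2\epsilon}\Big\}\ln\frac{V_0+B_0}\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac1\tau\ln\frac{V_0+B_0}\epsilon\Big).$$

The next result needs neither Assumption 3 nor a unique solution.

**Theorem 2 (Almost sure convergence).** Let Assumptions 1 and 2 hold, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. If there is no hidden orbit, then almost surely $x_t$ converges to a solution $x_\infty$ of (1), and $h_t\to F(x_\infty)$.

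The idea behind both theorems is as follows. Up to terms of order $p^2$, the process $V_t$ is a nonnegative supermartingale. It need not decrease in expectation. However, every fluctuation of $V_t$ lowers $\mathbb E\sqrt{V_t}$ by concavity, and the coins keep producing fluctuations unless the iterates approach a solution or a hidden orbit.

### 3.2 Special Cases of the General Analysis

**(i) Quasi-strongly monotone operators.** Suppose $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$, and take $\lambda=L$. Then Assumption 3 holds with $S=1$ and $\tau=c/\kappa$, where $\kappa=L/\mu$ (Appendix D.1). With exact evaluations, Corollary 1 gives $O(\kappa\ln\frac1\epsilon)$ proximal calls and $O(\kappa^2\ln\frac1\epsilon)$ iterations. These are the counts that Zhang et al. (2024) obtain, in mean square, for Lipschitz strongly monotone operators.

**(ii) Affine problems on polytopes.** Let $F(x)=Ax+b$ be monotone. Let $R$ be the indicator of a set $X$ that is a polytope or an affine subspace. Let $\mathcal T$ be the linear space parallel to the smallest face of $X$ that contains $x^*$.

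**Theorem 3 (Dichotomy).** Suppose that $x^*$ is the only solution.

(a) If $A$ has no eigenvector in $\mathcal T+i\mathcal T$ with a nonzero purely imaginary eigenvalue, then for every $\lambda\ge L$ Assumption 3 holds with some $S$ and $\tau$. Hence (3) holds from every initial point.

(b) If $A$ has such an eigenvector, then $x^*$ is unstable for every $\gamma>0$ and $p\in(0,1]$. More precisely, take $g_t=F(x_t)$ and $h_0=F(x^*)$. There is a ball around $x^*$ that the iterates leave, whatever the coins, from points $x_0\in X$ arbitrarily close to $x^*$.

**(iii) Matrix games.** Consider $\min_{z_1}\max_{z_2}z_1^\top Gz_2$ over two probability simplices, so that $F(z_1,z_2)=(Gz_2,-G^\top z_1)$.

**Corollary 2.** For Lebesgue-almost every matrix $G$, case (a) of Theorem 3 holds. Thus, with exact evaluations, any $\lambda\ge\|G\|$ and any small enough constant $p$, the last iterate of Algorithm 1 converges linearly to the equilibrium, both almost surely and in expectation.

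The situation at $p=1$ is the opposite. A unique equilibrium is strictly complementary. On its face and close to $x^*$, projected GDA therefore multiplies $x-x^*$ by $I-\gamma P_{\mathcal T}A$, where $P_{\mathcal T}A$ is skew-symmetric and invertible on $\mathcal T$. So, unless it is pure, the equilibrium is unstable at every step size. Rock–paper–scissors is one of the exceptional games that fall under case (b).

## 4 Application to Federated Learning

Suppose client $i\in[n]$ holds a monotone $L$-Lipschitz operator $f_i$. We seek a solution, assumed to exist, of the VIP for $\frac1n\sum_if_i$ on a closed convex set $Z$. This is (1) with $F(x)=(f_1(x_1),\dots,f_n(x_n))$ and with $R$ the indicator of $\{x_1=\dots=x_n\in Z\}$. Each proximal call is one communication round. We initialize with $\sum_ih_{i,0}=0$, so that $B_0=0$.

**Corollary 3 (Heterogeneous clients).** Take $\lambda\ge L$, and the estimator and step sizes of Theorem 2. Assume one of the following:

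- there is no nonconstant $C^1$ curve along which all differences $f_i-f_j$ are constant (for example, $f_1-f_2$ is locally injective);
- $f_i=c_if$, where the constants $c_i>0$ are not all equal.

Then almost surely all local iterates converge to a common solution.

For explicit rates, let $Z$ be the whole space and let $f_i(z)=A_iz+b_i$ be evaluated exactly. Write $\bar A=\frac1n\sum_iA_i$. Suppose that, for some $\alpha>0$ and $0\le\delta\le\Delta\le L$,

$$\|\bar Az\|\ge\alpha\|z\|,\qquad \delta^2\|z\|^2\le\frac1n\sum_{i=1}^n\|(A_i-\bar A)z\|^2\le\Delta^2\|z\|^2\qquad\forall z. \tag{4}$$

**Theorem 4 (Explicit rate).** There are absolute constants $c_0,C_0,c,C>0$ with the following property. Let $\delta>0$, $\lambda\ge L$ and $\Lambda=\ln\frac{e\lambda^2}{\alpha\delta}$. If $\lambda\ge C_0L\Lambda$ and $p\le c_0\delta^2/\lambda^2$, then

$$\mathbb E\sqrt{V_t}\ \le\ C\Lambda\exp\Big(-c\,\frac{\alpha^2\delta^2}{\lambda^4}\,pt\Big)\sqrt{V_0}.$$

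One may take $\lambda$ of order $L\ln\frac{eL^2}{\alpha\delta}$, which gives the last row of Table 1. Since $\lambda=p/\gamma$, the condition on $p$ reads $p^3\le c_0\gamma^2\delta^2$.

**Theorem 5 (Matching lower bounds).** Let every $A_i$ be skew-symmetric, as in a bilinear game. Let $\lambda\ge C_0L$ and $p\in(0,1]$. There is an initialization for which $\varrho=\limsup_t(\mathbb E\sqrt{V_t})^{1/t}$ satisfies

$$\varrho^2\ge1-64\,p\,\frac{\|\bar A\|^2\Delta^2}{\lambda^4},\qquad\text{and}\qquad \varrho>1\ \text{ if }\ p>\frac{16\Delta^2}{\lambda^2}.$$

Moreover, $\mathbb EV_t\ge(1-p^2)^tV_0$ from every initialization.

Two clients with scalar payoffs $(\alpha\pm\delta)z_1z_2$ have $\|\bar A\|=\alpha$ and $\Delta=\delta$. So for each admissible $\lambda$, both the exponent and the threshold in Theorem 4 are optimal up to absolute constants.

The last statement of Theorem 5 explains our choice of error measure. Fix the expected number of rounds $r=pt$ and let $p\to0$. Then $\liminf\mathbb EV_t\ge V_0$, while $\mathbb E\sqrt{V_t}$ is exponentially small in $r$. Hence Theorems 1 and 4 have no mean-square counterpart.

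**Comparison with Literature.** Guarantees for local methods usually degrade with heterogeneity or are independent of it. Here identical clients diverge, and the guarantee improves with $\delta$. When $\delta$ is of order $L$, local GDA steps with ProxSkip averaging match extragradient in both rounds and iterations, up to logarithms.

Our results have three limits. Methods accelerated for bilinear games need only $O(\frac L\alpha\ln\frac1\epsilon)$ rounds (Azizian et al., 2020), so Theorem 5 is a statement about ProxSkip-VIP and not about the problem class. The range $\lambda<L$ is not covered. The constants in Theorem 3 come from a compactness argument and are not explicit.

# Supplementary Material

Appendix A discusses related work and Appendix B fixes notation. Appendix C proves three lemmas on a new potential. Appendix D contains the proofs of the results stated above.

## A Further Related Work

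**Skipping and federated learning.** The algorithm and the potential $V$ are due to Mishchenko et al. (2022) and Zhang et al. (2024). Analyses of skipping without strong convexity concern gradient operators (Condat and Richtárik, 2023; Guo et al., 2023), for which the method without skipping already converges. Recent work on federated affine monotone problems uses local extragradient steps (Dvinskikh et al., 2026).

**Making GDA converge.** Extragradient (Korpelevich, 1976) and optimistic methods converge linearly on bilinear games over polytopes (Tseng, 1995; Wei et al., 2021). With a noisy oracle, Hsieh et al. (2020) obtain last-iterate convergence by running extragradient with two step-size scales. Other remedies include interpolation with past iterates (Chavdarova et al., 2021), added friction (Zheng et al., 2024) and negative step sizes (Shugart and Altschuler, 2025). Each of these was designed to stop cycling, whereas we study an existing method built for another purpose. The eigenvector test in Theorem 3 resembles that of Wang and Chizat (2023). In their work the damping comes from curvature of the payoff, which matrix games lack.

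**Ideas from other areas.** Coupled oscillators with different frequencies can damp each other (Aronson et al., 1990), and random coefficients can stabilize a linear system (Arnold et al., 1983). Taking a square root to show that a mean-preserving martingale tends to zero goes back to Kakutani (1948). Hidden orbits play a role like that of LaSalle's invariant sets and the dark subspaces of Maassen and Kümmerer (2006). Perturbing an energy to expose its dissipation is the standard device of hypocoercivity (Villani, 2009).

## B Notations

We normalize the problem in all proofs. Translate $x^*$ to $0$, put $u=(h-F(x^*))/\lambda$, and replace $F$, $g_t$ and $R$ by

$$\frac{F(x^*+\cdot)-F(x^*)}\lambda,\qquad \frac{g_t-F(x^*)}\lambda,\qquad \frac{R(x^*+\cdot)-R(x^*)+\langle F(x^*),\cdot\rangle}\lambda .$$

The constants $L,M,\sigma,\alpha,\delta,\Delta$ and all matrices are divided by $\lambda$. Then $L\le1$, $F(0)=0$, $R\ge0=R(0)$ and $V=\|x\|^2+\|u\|^2$. The free flow is $\dot\xi=u-F(\xi)$.

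An iteration first moves $x$ to $\hat x=x+p(u-g)$. With probability $p$ it then applies the *jump*

$$(x,u)\mapsto(x^+,u^+)=(x-y,\,u-y),\qquad y=y(x,u)=x-\operatorname{prox}_R(x-u).$$

Let $B(u)=R^*(-u)\ge0$, so that $B(u_0)=B_0$. For $\beta\in(0,\frac14]$ and $\nu>0$ define

$$U=\sqrt{\|x\|^2+(1-\beta)\|u\|^2+B(u)+\nu},\qquad \rho=\sqrt{\beta\|y(x,u)\|^2+\beta B(u)+m(x)}.$$

As a function of $x$, $U$ is convex and 1-Lipschitz. The maps $y$ and $\sqrt m$ are 1-Lipschitz in $x$, the latter as an infimum of 1-Lipschitz functions. Hence $\rho$ is 2-Lipschitz in $x$. Also $\|y\|\le\|x\|+\|u\|\le2U$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $S$, and in D.4–D.5 they are absolute.

## C Useful Lemmas

**Lemma 1 (One jump).** If $B(u)<\infty$, then $B(u^+)<\infty$ and

$$V(x^+,u^+)=V(x,u)-2\langle x,u\rangle-2R(x^+)-2B(u^+), \tag{5}$$

$$U(x^+,u^+)\le U-\frac{\langle x,u\rangle}U+\frac43\beta^2U-\frac\beta3\cdot\frac{\|y\|^2+B(u)}U,\qquad U=U(x,u). \tag{6}$$

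*Proof.* We have $-u^+\in\partial R(x^+)$, so $-\langle x^+,u^+\rangle=R(x^+)+B(u^+)$. Together with $x^+-u^+=x-u$, this gives (5). The Fenchel–Young inequality gives

$$\|u^+\|^2-\|u\|^2=\|y\|^2-2\langle x,u\rangle+2\langle x^+,u\rangle\ge\|y\|^2-2\langle x,u\rangle-2R(x^+)-2B(u).$$

Combining this with (5) and $\beta\le\frac14$, we get

$$U(x^+,u^+)^2\le U^2(1-a-b),\qquad a=\frac{2(1-\beta)\langle x,u\rangle}{U^2},\qquad b=\frac{\beta(\|y\|^2+B(u))}{U^2}.$$

Here $|a|\le1$. Therefore $\sqrt{1-a}-\sqrt{1-a-b}\ge b/3$ and

$$1-\frac a2-\sqrt{1-a}=\frac{a^2}{2(1+\sqrt{1-a})^2}\ge\frac{a^2}{12}.$$

With $z=\langle x,u\rangle/U^2$ we have $-\frac a2-\frac{a^2}{12}=-z+\beta z-\frac{(1-\beta)^2}{3}z^2\le-z+\frac43\beta^2$. This proves (6). ∎

**Lemma 2 (One iteration).** Suppose that

$$p_t(1+M^2)\le\beta^2\qquad\text{and}\qquad p_t\sigma^2\le\beta^2\nu. \tag{7}$$

Then $\mathbb E_tU_{t+1}\le(1+5\beta^2p_t)U_t-p_t\rho_t^2/(3U_t)$.

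*Proof.* We drop the index $t$. Condition (7) gives $p\le\beta^2$ and $p\,\mathbb E\|g\|^2\le\beta^2U^2$. Hence $\mathbb E\|\hat x-x\|\le3\beta^2U$.

Let $\hat U=U(\hat x,u)$ and $\Gamma=(\|y\|^2+B)/U$. By the bounds in Appendix B, $\Gamma$ is 9-Lipschitz in $x$. Averaging over the coin and using (6),

$$\mathbb E_tU_{t+1}\le\mathbb E\Big[\hat U-p\frac{\langle\hat x,u\rangle}{\hat U}\Big]+\frac43p\beta^2\,\mathbb E\hat U-\frac{p\beta}3\,\mathbb E\,\Gamma(\hat x,u).$$

By convexity, the expression in brackets is at most $U(\hat x-pu,u)=U(x-pg,u)$. By Jensen's inequality and $\langle F(x),x\rangle\ge m(x)$,

$$\mathbb E\,U(x-pg,u)\le\sqrt{U^2-2p\,m(x)+p\beta^2U^2}\le U-\frac{p\,m(x)}U+\frac{p\beta^2}2U.$$

Finally, $\mathbb E\hat U\le\frac{19}{16}U$ and $\mathbb E\,\Gamma(\hat x,u)\ge\Gamma(x,u)-27\beta^2U$. The coefficients of $p\beta^2U$ add up to at most $\frac12+\frac{19}{12}+\frac94<5$. ∎

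**Lemma 3 (One block).** Suppose $\sum_{k=t}^{t'-1}p_k\in[S,S+1]$ and (7) holds for $t\le k<t'$. Let $\xi$ be the free flow from $(x_t,u_t)$. Then

$$\mathbb E_tU_{t'}\le(1+C\beta^2)U_t-\frac c{U_t}\int_0^S\rho(\xi(s),u_t)^2\,ds.$$

*Proof.* Iterating Lemma 2 gives

$$\mathbb E_tU_{t'}\le(1+C\beta^2)U_t-\frac13\sum_{k=t}^{t'-1}p_k\,\mathbb E_t[\rho_k^2/U_k]. \tag{8}$$

With probability at least $e^{-2(S+1)}$, all coins in the block are $0$. Let $\mathbb E'$ denote $\mathbb E_t$ conditioned on this event. Each coin is independent of everything before it, so Assumption 2 remains valid under $\mathbb E'$.

On this event $u_k=u_t$ and $x_{k+1}=x_k+p_k(u_t-g_k)$. By (7), $\mathbb E'U_{k+1}^2\le(1+Cp_k)\mathbb E'U_k^2$, and so $\mathbb E'U_k^2\le CU_t^2$. Orthogonality of martingale increments then gives

$$\mathbb E'\Big\|\sum_{j=t}^{k-1}p_j\big(g_j-F(x_j)\big)\Big\|^2\le\sum_{j=t}^{k-1}p_j\beta^2\,\mathbb E'U_j^2\le C\beta^2U_t^2.$$

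Put $s_k=\sum_{j=t}^{k-1}p_j$ and $e_k=\mathbb E'\|x_k-\xi(s_k)\|$. We have $\|\dot\xi\|\le CU_t$ on $[0,S+1]$ and $p_j\le\beta^2$. Hence $e_k\le\sum_{j=t}^{k-1}p_je_j+C\beta U_t$. Gronwall's inequality yields $\mathbb E'\|x_k-\xi(s)\|\le C\beta U_t$ for all $s\in[s_k,s_{k+1}]$.

For such $s$, the Cauchy–Schwarz inequality and the Lipschitz property of $\rho$ give

$$\mathbb E_t\frac{\rho_k^2}{U_k}\ge c\,\frac{(\mathbb E'\rho_k)^2}{\mathbb E'U_k}\ge c\,\frac{\rho(\xi(s),u_t)^2}{U_t}-C\beta^2U_t.$$

Integrate over $[s_k,s_{k+1}]$, sum over $k$, and substitute in (8). ∎

## D Proofs of Main Convergence Results

### D.1 Proof of Theorem 1 and of Special Case (i)

Let $c_1\le1$ and $C_1$ be the constants of Lemma 3. Set $\varepsilon=\min\{\frac14,\frac{c_1}{2C_1}\}$ and $\beta=\varepsilon\sqrt\tau$, and take any $\nu>p\sigma^2/\beta^2$. The bound on $p$ ensures (7). Assumption 3 gives

$$\int_0^S\rho^2\,ds\ge\varepsilon\tau(V+B)\ge\varepsilon\tau(U^2-\nu)\ge\varepsilon\tau\,U\,(U-\sqrt\nu).$$

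So with $N=\lceil S/p\rceil$, Lemma 3 yields

$$\mathbb E_tU_{t+N}\le\Big(1-\frac{c_1\varepsilon\tau}2\Big)U_t+c_1\varepsilon\tau\sqrt\nu.$$

Thus $\mathbb EU_{jN}\le(1-c_1\varepsilon\tau/2)^jU_0+2\sqrt\nu$. Within a block, $\mathbb EU_t$ grows by at most a constant factor, by Lemma 2. Since $\sqrt V\le2U$, letting $\nu\downarrow p\sigma^2/\beta^2$ proves (3).

If $\sigma=0$, then $\sum_te^{c\tau pt/2}\sqrt{V_t}$ has finite expectation. It is therefore finite almost surely.

For special case (i), note that $m(x)\ge\|x\|^2/(2\kappa)$. Let $I=\int_0^1\|\xi(s)\|\,ds$. The flow equation gives $\|\xi(s)-x-su\|\le I$ on $[0,1]$. Hence $2I\ge\int_0^1\|x+su\|\,ds\ge c\sqrt V$, where $c$ is absolute because $x$ and $u$ lie in a plane. So $\int_0^1m(\xi)\,ds\ge I^2/(2\kappa)\ge cV/\kappa$. ∎

### D.2 Proof of Theorem 2 and Corollary 3

We use the theorem of Robbins and Siegmund (1971): a nonnegative adapted process with $\mathbb E_tX_{t+1}\le(1+a_t)X_t+b_t$, for summable $a_t,b_t\ge0$, converges almost surely to a finite limit.

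*Step 1: one good cluster point suffices.* By (5),

$$\mathbb E_tV_{t+1}\le\mathbb E_t\|x_t-p_tg_t\|^2+(1-p_t^2)\|u_t\|^2\le\big(1+(1+M^2)p_t^2\big)V_t+\sigma^2p_t^2. \tag{9}$$

Again by (5), the outer inequality also holds with $V+B$ in place of $V$. So $V_t$ converges almost surely. Moreover, $Z_t=\sqrt{1+V_t+B(u_t)}$ is almost surely bounded, and $\bar Z=\sup_t\mathbb EZ_t<\infty$.

Assumption 2 holds at every other solution with larger constants, so (9) applies there too. Apply it to a countable dense set of solutions and use the continuity of $F$. We find that almost surely, for all solutions $\bar x$ at once, the distance from $(x_t,u_t)$ to $(\bar x,F(\bar x))$ converges. It remains to find one cluster point of this form.

*Step 2: finding it.* For the free flow from $(x,u)$, put

$$O_S(x,u)=\int_0^S\big(\|y(\xi,u)\|^2+m(\xi)\big)\,ds.$$

This function is continuous in $(x,u)$ and nondecreasing in $S$. Fix $S$ and $\beta$, and take $\nu=1$. Then $U_t\le Z_t$, and (7) holds for all large $t$. On consecutive blocks, Lemma 3 gives

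$$\mathbb EU_{t'}\le\mathbb EU_t+C\beta^2\bar Z-c\beta\,\mathbb E\big[O_S(x_t,u_t)/Z_t\big].$$

Since $U\ge0$, this forces $\liminf_t\mathbb E[O_S(x_t,u_t)/Z_t]\le C\beta\bar Z$. As $\beta$ is arbitrary, the lower limit is $0$ for every $S$.

Choose times $t_1<t_2<\cdots$ with $\mathbb E[O_j(x_{t_j},u_{t_j})/Z_{t_j}]\le2^{-j}$. Almost surely, $O_j(x_{t_j},u_{t_j})\to0$. Any cluster point $(\bar x,\bar u)$ of this bounded subsequence then has $O_S(\bar x,\bar u)=0$ for all $S$. There is no hidden orbit, so its free flow is constant. Hence $\bar u=F(\bar x)$ and $-\bar u\in\partial R(\bar x)$, as required. ∎

*Proof of Corollary 3.* In the original variables, a hidden orbit has the form $\xi=(z,\dots,z)$ with $\lambda\dot z=h_i-f_i(z)$ for every $i$. So every difference $f_i-f_j$ is constant along $z(\cdot)$, which the first hypothesis forbids.

Under the second hypothesis, $f(z(s))$ is constant, and so is $\dot z$. But monotonicity of $F$ and $\partial R$ gives $\frac d{ds}\|\xi-x^*\|^2\le0$. So $z$ is bounded and $\dot z=0$, a contradiction. In both cases Theorem 2 applies. ∎

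### D.3 Proof of Theorem 3 and Corollary 2

After normalization, $F(x)=Ax$ and $R=\iota_X+\langle h^*,\cdot\rangle$. Here $\iota_X$ is the indicator of $X$, and $-h^*$ is normal to $X$ at $0$. Let $\mathcal C$ be the tangent cone of $X$ at $0$, whose largest subspace is $\mathcal T$. Let $\mathcal K=\mathcal C\cap(h^*)^\perp$.

We use the following property of polyhedral projections (Facchinei and Pang, 2003, Theorem 4.1.1):

$$\operatorname{prox}_R(z)=\operatorname{proj}_X(z-h^*)=\operatorname{proj}_{\mathcal K}(z)\quad\text{for all sufficiently small }z. \tag{10}$$

Write $A=N^2+A_{\rm sk}$, with $N$ symmetric positive semidefinite and $A_{\rm sk}$ skew-symmetric. Since $\|N\|\le1$, we have $m(x)\ge\frac12\|Nx\|^2$.

**(a)** It suffices to show that $O_S\ge\eta V$ for some $S\ge1$ and $\eta\in(0,1]$, since then $\tau=\eta^2$ works. Suppose not. Then there are $w_j=(x_j,u_j)$ with $r_j=\|w_j\|>0$ and $O_j(w_j)\le r_j^2/j$. Along a subsequence, $w_j/r_j$ tends to a unit vector $(x,u)$, and $r_j\to r\in[0,\infty]$.

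The 1-Lipschitz maps $z\mapsto\operatorname{prox}_R(r_jz)/r_j$ converge locally uniformly to $\operatorname{prox}_{\bar R}$. For a polytope,

$$\bar R=\iota_{\mathcal K}\ \text{ if }r=0,\qquad \bar R=r^{-2}R(r\,\cdot)\ \text{ if }0<r<\infty,\qquad \bar R=\iota_{\{0\}}\ \text{ if }r=\infty.$$

For an affine subspace, $\bar R=R$. In every case $0\in\arg\min\bar R\subseteq\mathcal C$, and $0$ is the only solution of the VIP for $(A,\bar R)$. When $r=0$, the latter follows from (10), because a small multiple of any solution would solve the original problem.

The free flow is linear in $(x,u)$. Passing to the limit, the flow $\xi$ from $(x,u)$ satisfies

$$N\xi(s)=0\qquad\text{and}\qquad -u\in\partial\bar R(\xi(s))\qquad\forall s\ge0.$$

Thus $\dot\xi=u-A_{\rm sk}\xi$ and $\frac d{ds}\|\xi\|^2=2\langle u,\xi\rangle\le0$. A bounded solution of this equation is a finite sum

$$\xi(s)=\bar x+\sum_{\omega\ne0}e^{-i\omega s}v_\omega.$$

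All coefficients lie in $\ker N$, so $A\bar x=u$ and $Av_\omega=i\omega v_\omega$.

The point $\bar x$ is the time average of $\xi$, so it lies in the closed convex set $(\partial\bar R)^{-1}(-u)$. It therefore solves the VIP for $(A,\bar R)$. Hence $\bar x=0$ and $u=0$, and then $\xi(s)\in\arg\min\bar R\subseteq\mathcal C$.

A nonnegative trigonometric polynomial with mean zero vanishes. So $\xi$ satisfies every inequality defining $\mathcal C$ with equality, that is, $\xi(s)\in\mathcal T$. Consequently $v_\omega\in\mathcal T+i\mathcal T$, and the hypothesis gives $v_\omega=0$. Thus $(x,u)=0$, a contradiction.

**(b)** Let $Av=i\omega v$ with $\omega\neq0$ and $0\ne v\in\mathcal T+i\mathcal T$. Then $\|Nv\|^2=\operatorname{Re}(v^*Av)=0$. So $A$ acts on the plane $\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)\subseteq\mathcal T$ as $|\omega|$ times a quarter turn.

Start in this plane with $u_0=0$. By (10), a jump does nothing at points of $\mathcal T$ near $0$. So each iteration multiplies $\|x_t\|$ by $\sqrt{1+p^2\omega^2}$ until $x_t$ leaves a fixed ball. ∎

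*Proof of Corollary 2.* Games with a unique equilibrium form a dense set (Bohnenblust et al., 1950). This set is semialgebraic, so its complement is null.

An eigenvector $(v_1,v_2)$ as in case (b) satisfies $v_1\ne0$, $GG^\top v_1=\omega^2v_1$ and $\mathbf 1^\top v_1=0$. For a standard Gaussian $G$, the positive eigenvalues of $GG^\top$ are almost surely simple. By rotation invariance, their eigenlines are uniformly distributed. So almost surely none of them is orthogonal to $\mathbf 1$. ∎

### D.4 Proof of Theorem 4

Now $\mathcal T$ is the consensus subspace. Let $P$ be the orthogonal projection onto it, and let $Q=I-P$. We have $u_t\in\mathcal T^\perp$ for all $t$. Condition (4) says that $\|PAx\|\ge\alpha\|x\|$ and $\delta\|x\|\le\|QAx\|\le\Delta\|x\|$ for $x\in\mathcal T$.

For $w=(x,u)\in\mathbb R^d\times\mathcal T^\perp$ and $y\in\mathcal T^\perp$, define

$$v=u-Ax,\qquad Yw=Q(x+pv),\qquad Kw=(v-Yw,\,-Yw),\qquad Jy=(y,y),\qquad T=I+pK.$$

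One iteration is

$$w^+=Tw-(\theta-p)JYw. \tag{11}$$

Put $\vartheta=1/\Lambda\in(0,1]$ and $q=2-\vartheta$. The hypotheses become $L\le\vartheta/C_0$ and $p\le c_0\delta^2\le L$. We build a potential that is homogeneous of degree $q$.

*Step 1: slow and fast parts.* Let $K_0$ be the operator $K$ with $A=0$, so that $\|K-K_0\|\le CL$. It vanishes on $\mathcal T\times\{0\}$. On the orthogonal complement $\mathcal T^\perp\times\mathcal T^\perp$ it acts by the matrix $\left(\begin{smallmatrix}-1&1-p\\-1&-p\end{smallmatrix}\right)$, whose eigenvalues have modulus one. Its resolvent is therefore uniformly bounded on the circle $|z|=\frac12$.

For small $L$, let $\Pi$ be the spectral projection of $K$ for the disc $|z|<\frac12$, and let $\Pi_0w=(Px,0)$. The map $\Pi$ is real and commutes with $K$. The contour integral for $\Pi$, together with $K_0\Pi_0=0$ and $\Pi_0J=0$, gives

$$\|\Pi-\Pi_0\|+\|K\Pi\|+\|\Pi J\|\le CL\le\tfrac12. \tag{12}$$

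Call a vector *slow* if it lies in the range of $\Pi$. A slow vector $(x,u)$ has norm at most $2\|Px\|$.

*Step 2: an energy identity.* Let $H(w)=\|x\|^2+(1-p)\|u\|^2+2p\langle x,u\rangle$. With $\hat x=x+pv$ and $y=Yw=Q\hat x$, we have $Tw=(\hat x-py,u-py)$. Expanding gives $H(Tw)=\|\hat x\|^2+(1-p)\|u\|^2-p(2-p^2)\|y\|^2$. Therefore

$$H(Tw)-H(w)=p^2\|v\|^2-p(2-p^2)\|Yw\|^2-2p\langle Ax,x\rangle. \tag{13}$$

If $Kw=(x',u')$, the definitions also give

$$u'=-Yw,\qquad v=x'-u',\qquad Qx=-(1-p)u'-pQx',\qquad APx=u-v-AQx. \tag{14}$$

Steps 1 and 2 are valid for every $p\in(0,1]$.

*Step 3: slow vectors dissipate.* For slow $\psi$, define

$$\|\psi\|_*^2=\sum_{k\ge0}H(K^k\psi),\qquad D(\psi)^2=\sum_{k\ge0}\|YK^k\psi\|^2.$$

Since $p\le\frac14$ and (12) holds, $\|\cdot\|_*$ is a Euclidean norm equivalent to $\|\cdot\|$. We claim that

$$D(\psi)\ge c\,\delta\|K\psi\|\qquad\text{and}\qquad\|K\psi\|\ge c\,\alpha\|\psi\|. \tag{15}$$

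Write $\psi=(x,u)$ and $K^k\psi=(x^{(k)},u^{(k)})$. Applying $P$ to the last identity in (14) gives $\alpha\|Px\|\le\|v\|+\|Qx\|\le C\|K\psi\|$. This is the second bound.

Applying $Q$ instead gives

$$\delta\|Px\|\le\|u^{(0)}\|+\|u^{(1)}\|+\|Qx^{(0)}\|+\|Qx^{(1)}\|.$$

Iterating the third identity in (14) gives $\|Qx^{(k)}\|\le\sum_{j\ge0}p^j\|u^{(k+1+j)}\|$. Hence $\delta^2\|\psi\|^2\le C\sum_{j\ge0}\|u^{(j)}\|^2$. Apply this inequality to $K\psi$ and use $u^{(j+1)}=-YK^j\psi$. This is the first bound.

Now write $D=D(\psi)$ and sum (13) over the vectors $K^k\psi$. For small $c_0$, (15) gives

$$\|T\psi\|_*^2\le\|\psi\|_*^2-pD^2+Cp^2\|K\psi\|^2\le\|\psi\|_*^2-\tfrac p2D^2.$$

By (15) and the choice of $\vartheta$, we have $(D/\|\psi\|_*)^\vartheta\ge(c\alpha\delta)^\vartheta\ge c$. Concavity of $z\mapsto z^{q/2}$ then yields

$$\|T\psi\|_*^q\le\|\psi\|_*^q-cpD^q. \tag{16}$$

*Step 4: drift of the slow part.* For the current state $w$, set

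$$\psi=\Pi w,\qquad \phi=(\phi_1,\phi_2)=(I-\Pi_0)(w-\psi).$$

By (12), $\|w-\psi-\phi\|\le CL\|\phi\|$. Consequently $Yw=\phi_1+O(e)$, where $e=L\|\phi\|+D$ and $O(e)$ denotes a vector of norm at most $Ce$.

In any Euclidean norm, $\mathbb E\|a+(\theta-p)b\|^q\le\|a\|^q+2p\|b\|^q$. To see this, use Jensen's inequality to replace $\theta-p$ by $\theta-\theta'$, with $\theta'$ an independent copy. Then use $\frac12(\|a+b\|^q+\|a-b\|^q)\le\|a\|^q+\|b\|^q$.

Apply this to $\psi^+=T\psi-(\theta-p)\Pi JYw$. By (12) and (16), for large $C_0$,

$$\mathbb E\|\psi^+\|_*^q\le\|\psi\|_*^q-cpD^q+CpL^q\|\phi\|^q. \tag{17}$$

*Step 5: drift of the fast part.* Let $\phi^0=(\phi_1+p\phi_2,\phi_2)$ and $\phi^1=(0,\phi_2-\phi_1)$. Applying $(I-\Pi_0)(I-\Pi)$ to (11), and using (12) and $p\le L$, gives

$$\phi^+=\phi^0+O(pe)\ \text{ if }\theta=0,\qquad \phi^+=\phi^1+O(e)\ \text{ if }\theta=1. \tag{18}$$

For $\beta\in(0,\frac14]$, let $\Theta(\phi)=\|\phi\|^2-\beta(\|\phi_2\|^2+\langle\phi_1,\phi_2\rangle)$. This form lies between $\frac12\|\phi\|^2$ and $2\|\phi\|^2$. Direct computation gives

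$$\Theta(\phi^1)-\Theta(\phi)=-\beta\|\phi_1\|^2-(2-3\beta)\langle\phi_1,\phi_2\rangle,$$

$$\mathbb E\,\Theta(\phi^\theta)-\Theta(\phi)\le-p\beta\big(\|\phi\|^2-3\langle\phi_1,\phi_2\rangle\big)+Cp^2\|\phi\|^2.$$

We bound $\mathbb E\,\Theta(\phi^\theta)^{q/2}-\Theta(\phi)^{q/2}$ in two cases.

- If $\langle\phi_1,\phi_2\rangle\le\|\phi\|^2/6$, concavity bounds it by $p(-c\beta+Cp)\|\phi\|^q$.
- Otherwise $\Theta(\phi^1)\le\frac{11}{12}\Theta(\phi)$. The inequality $(1+z)^{q/2}\le1+\frac q2z-\frac\vartheta8z^2$, valid on $[-1,0]$, bounds it by $p(-c\vartheta+C\beta+Cp)\|\phi\|^q$.

Take $\beta$ to be a small absolute multiple of $\vartheta$. Since $p\le\vartheta/C_0$, both bounds are then at most $-cp\vartheta\|\phi\|^q$.

For $a,b\ge0$ we have $(a+b)^q\le a^q+2a^{q-1}b+2b^q$. So the error terms in (18) add at most

$$Cp\big(\|\phi\|^{q-1}e+e^q\big)\le Cp\big(L\|\phi\|^q+\|\phi\|^{q-1}D+D^q\big).$$

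For any $\eta>0$, $\|\phi\|^{q-1}D\le\eta\|\phi\|^q+\eta^{1-q}D^q$. Taking $\eta$ to be a small multiple of $\vartheta$, we conclude that

$$\mathbb E\,\Theta(\phi^+)^{q/2}\le\Theta(\phi)^{q/2}-cp\vartheta\|\phi\|^q+Cp\vartheta^{1-q}D^q. \tag{19}$$

*Step 6: conclusion.* Let $\Phi=\|\psi\|_*^q+c_2\vartheta^{q-1}\Theta(\phi)^{q/2}$. First choose $c_2$ small enough that (17) absorbs the last term of (19). Then choose $C_0$ large enough that (19) absorbs the last term of (17), which is possible because $L^q\le\vartheta^q/C_0$. By (15) and $\vartheta\ge\alpha^2\delta^2$,

$$\mathbb E\Phi^+\le\Phi-cp\big(D^q+\vartheta^q\|\phi\|^q\big)\le(1-cp\,\alpha^2\delta^2)\,\Phi.$$

Since $c\vartheta^q\|w\|^q\le\Phi\le C\|w\|^q$ and $\mathbb E\|w_t\|\le(\mathbb E\|w_t\|^q)^{1/q}$, the theorem follows. ∎

### D.5 Proof of Theorem 5

By (11), $\mathbb Ew_t=T^tw_0$, so $\mathbb E\sqrt{V_t}\ge\|T^tw_0\|$. Hence some initialization has $\varrho$ at least the spectral radius of $T$.

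Let $w=(x,u)$ be a complex slow eigenvector, with $Kw=\zeta w$ and $\|Px\|=1$. By (12), $|\zeta|\le CL$. The identities (14) become

$$Yw=-\zeta u,\qquad v=\zeta(x-u),\qquad (1+p\zeta)Qx=-(1-p)\zeta u,\qquad APx=u-\zeta(x-u)-AQx.$$

The third gives $\|Qx\|\le2|\zeta|\|u\|$. Applying $Q$ to the fourth gives $\|u\|\le\Delta+CL\|u\|$, so $\|u\|\le2\Delta$. Applying $P$ gives $\frac12|\zeta|\le\|PAPx\|\le\frac32|\zeta|$, so $0<|\zeta|\le2\|\bar A\|$.

Extend $H$ to a Hermitian form. Both $H(w)$ and $\|x-u\|^2$ lie in $[\frac12,2]$. Since $A$ is skew-symmetric, (13) gives

$$\big(|1+p\zeta|^2-1\big)H(w)=p|\zeta|^2\big(p\|x-u\|^2-(2-p^2)\|u\|^2\big)\ge p|\zeta|^2\Big(\frac p2-8\Delta^2\Big).$$

Therefore $|1+p\zeta|^2\ge1-64p\|\bar A\|^2\Delta^2$, and $|1+p\zeta|>1$ when $p>16\Delta^2$. As $1+p\zeta$ is an eigenvalue of $T$, this proves both claims about $\varrho$.

Finally, $R(x^+)=B(u^+)=0$ in (5), so the first inequality in (9) is an equality. Thus

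$$\mathbb E_tV_{t+1}=\|x_t\|^2+p^2\|Ax_t\|^2+(1-p^2)\|u_t\|^2\ge(1-p^2)V_t.$$

Iterating gives the last claim. ∎
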